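# Interpolation Properties Without a Shared Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers need the Craig interpolants for different subdivisions of a formula to fit together. Gurfinkel, Rollini and Sharygina called such requirements *collectives*, and determined which labeled interpolation systems meet them when all interpolants come from one refutation. We ask how much the individual calls to an interpolator must share. Call a system *semantic* if its answer depends only on the meaning and vocabulary of its two arguments. In a logic with classical connectives, renaming and Craig interpolation, we show that semantic systems can have any one of these collectives on three or more parts if and only if the logic has uniform interpolation. We then let the calls share an advice string. For propositional instances of size $N$, counting a shortest resolution refutation, $O(N\log N)$ shared bits give interpolants of linear circuit size. With $o(N\log N)$ bits, polynomial size is impossible unless every NP language has circuits of size $2^{o(\ell)}$ on inputs of length $\ell$. For Boolean combinations of linear real constraints we prove an unconditional trade-off between advice and size.

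## 1 Introduction

Craig interpolation is a standard source of abstractions in verification [9, 12]. If $A\wedge B$ is inconsistent, an *interpolant* $Itp(A\mid B)$ is a consequence of $A$ that contradicts $B$ and uses only their common symbols.

Applications usually need several interpolants at once. To refute a trace $\phi_1,\dots,\phi_n$, for example, one computes $I_i=Itp(\phi_1\cdots\phi_i\mid\phi_{i+1}\cdots\phi_n)$ and requires $I_{i-1}\wedge\phi_i\Rightarrow I_i$. This is *path interpolation*, one of the five *collectives* studied by Gurfinkel, Rollini and Sharygina [8].

Their study has two levels. At the first, an interpolation system is a black box applied to pairs $(A,B)$. At the second, it is a Labeled Interpolation System (LIS) [5], and every call reads the same refutation. The shared refutation is invisible at the first level, which raises a question: *how much must the calls have in common for a collective to hold?*

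If the calls receive their arguments as lists of the original conjuncts, each can rebuild the whole formula and compute the same proof. We remove this channel by considering *semantic* systems, whose answers are unaffected by rewriting either argument into an equivalent formula over the same symbols. Examples are the strongest interpolant, the smallest interpolant with a fixed tie-breaking rule, and any deterministic procedure that inspects $A$ and $B$ only through their vocabularies and satisfiability tests.

Such systems can fail. On the trace $p,\neg p,p$, the interpolants with the fewest atoms are $I_1=\top$ and $I_2=\bot$, and $I_1\wedge\neg p$ does not imply $I_2$. Strongest interpolants always work, but they are *uniform interpolants*, which may be large or may not exist. One would hope for a cheaper semantic system.

*Contribution 1:* Every semantic family with a collective on at least three parts produces uniform interpolants, as Boolean combinations of two of its answers. Such families therefore exist exactly when the logic has uniform interpolation. There are none for first-order logic, for S4, or for quantifier-free linear integer arithmetic with uninterpreted functions (see §3; the assumptions on the logic are in §2).

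To measure what is missing, we give all calls a common advice string, which may depend arbitrarily on the whole instance. A shared refutation is one such string.

*Contribution 2:* Bounded advice still requires uniform interpolation. If neither the size nor the computability of the answers is restricted, advice of any length tending to infinity suffices (see §3).

A refutation does more than coordinate the calls, since it also keeps the interpolants small. Achieving both takes much more information.

*Contribution 3:* In propositional logic, polynomial-size interpolants require advice of the same order as an encoding of the instance and its refutation, unless NP has circuits of size $2^{o(\ell)}$. For Boolean combinations of linear real constraints, we give instances specified by $r^2$ bits on which polynomial size requires $(1-o(1))r^2$ bits of advice, with no complexity assumption (see §4).

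**Related Work.** The closest work is [8], which extends [11]. Later papers establish or refute tree interpolation for particular proof-based algorithms modulo theories [1, 3]. Sequence and tree interpolants can always be obtained from binary interpolation by feeding earlier answers into later queries [12, 13]. Our results, like the definitions of [8], concern calls on subdivisions of the original formula.

That strongest interpolants satisfy the collectives is folklore. To our knowledge, the converse and the bounds on shared information are new. The failures of uniform interpolation that we use are known [2, 7, 14]. Mundici [10] related the size of single interpolants to circuit complexity. Our hard propositional instances differ in having linear-size refutations, and hence linear-size solutions. The counting step in Lemma 4 is adapted from Fortnow and Santhanam's work on instance compression [6].

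## 2 Interpolation Systems

**Logics.** A *logic* is a countable set of formulae closed under $\top,\bot,\wedge,\vee,\neg$, which are evaluated classically in a nonempty class of interpretations. We write $\Rightarrow$ for entailment, $\equiv$ for equivalence, and $AB$ for $A\wedge B$. Each formula $\phi$ has a finite set $\mathcal L_\phi$ of *atoms*, its uninterpreted symbols. The atoms of a Boolean combination are those of its components. We say that $\phi$ is *over* $V$ if $\mathcal L_\phi\subseteq V$.

A *query* $(A\mid B)$ is a pair with $AB\Rightarrow\bot$. An *interpolant* for it is a formula $I$ over $\mathcal L_A\cap\mathcal L_B$ with $A\Rightarrow I$ and $IB\Rightarrow\bot$. We assume throughout:

1. There are infinitely many atoms of each type, and type-preserving permutations of atoms preserve entailment.
2. Every finite set $V$ of atoms is the set of atoms of some valid formula $\top_V$. We put $\bot_V=\neg\top_V$.
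3. Every query has an interpolant.

Examples are propositional logic, first-order logic, S4 with local consequence, and quantifier-free linear real arithmetic (LRA). Another is quantifier-free linear integer arithmetic with uninterpreted functions and division by constants (UFLIA) [4].

A *uniform interpolant* of $A$ for $V\subseteq\mathcal L_A$ is a consequence of $A$ over $V$ that implies every consequence of $A$ over $V$. The logic has *uniform interpolation* if these always exist.

**Semantic Systems.** An *interpolation system* maps each query to one of its interpolants. Write $A\sim A'$ if $A\equiv A'$ and $\mathcal L_A=\mathcal L_{A'}$. A system is *semantic* if
$$A\sim A'\ \text{ and }\ B\sim B'\quad\text{imply}\quad Itp(A\mid B)\equiv Itp(A'\mid B').$$
The set of interpolants of a query is invariant under $\sim$. So the system $Itp_0$, which returns the first interpolant in a fixed enumeration of the formulae, is semantic. For any fixed $J$, so is the system that *proposes* $J$: it returns $J$ if $J$ is an interpolant of the query, and follows $Itp_0$ otherwise.

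**Collectives.** An *instance* on $n$ parts is an inconsistent tuple $\Phi=(\phi_1,\dots,\phi_n)$. Let $[n]=\{1,\dots,n\}$ and $\phi_X=\bigwedge_{i\in X}\phi_i$. A *call* with *cut* $X\subseteq[n]$ returns an interpolant $I_X$ of $(\phi_X\mid\phi_{[n]\setminus X})$. Necessarily $I_\emptyset\equiv\top$ and $I_{[n]}\equiv\bot$.

By a *collective* we mean one of the following requirements from [8], indexed here by the number of parts.

- *Path interpolation (PI):* $I_{[i-1]}\wedge\phi_i\Rightarrow I_{[i]}$ for all $i\in[n]$.
- *Simultaneous abstraction (SA):* $I_{\{1\}}\wedge\dots\wedge I_{\{n\}}\Rightarrow\bot$.
- *Generalized simultaneous abstraction (GSA):* $I_{\{1\}}\wedge\dots\wedge I_{\{n-1\}}\Rightarrow I_{[n-1]}$.
- *State-transition interpolation (STI):* $I_{[i-1]}\wedge I_{\{i\}}\Rightarrow I_{[i]}$ for all $i\in[n]$.
- *Tree interpolation (TI)*, for a fixed rooted tree on $[n]$: $\phi_i\wedge\bigwedge_{j\text{ child of }i}I_{F_j}\Rightarrow I_{F_i}$ for all $i$, where $F_i$ consists of $i$ and its descendants.

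A *family* assigns a possibly different system to each call of a collective $P$. It is semantic if all its members are. It *has* $P$ if its answers satisfy $P$ on every instance. A single system is regarded as a constant family.

As in [8, Theorem 1], interpolants $I_X$ for all cuts of an instance satisfy every collective provided that
$$I_X\wedge I_Y\Rightarrow I_{X\cup Y}\qquad\text{for all disjoint }X,Y.\tag{1}$$
This follows by iterating (1) and using $\phi_i\Rightarrow I_{\{i\}}$.

**Schemes.** A *scheme* for $P$ on a class of instances specifies a semantic family $\mathcal F_\tau$ for every binary string $\tau$. It also assigns to each instance $\Phi$ an *advice* string $\tau(\Phi)$ such that $\mathcal F_{\tau(\Phi)}$ satisfies $P$ on $\Phi$. By default the class contains all instances. Neither the advice nor the families need be computable.

## 3 Collectives of Semantic Interpolation Systems

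This section works in an arbitrary logic. We first construct instances that two of the calls cannot tell apart, and then apply them to families and to schemes.

**Probes.** Fix a collective $P$ on $n\ge3$ parts, a formula $A$, and $V\subseteq\mathcal L_A$. Obtain $A'$ from $A$ by exchanging the atoms outside $V$ with fresh ones. Fix a finite set $W$ of further fresh atoms.

Choose three positions $(i,j,h)$. For PI, SA and STI take $(1,2,3)$, and for GSA take $(1,2,n)$. For TI, let $j$ be a node with at least two neighbors, $i$ a child of $j$, and $h$ another neighbor of $j$.

A *probe* has a formula $\alpha$ at position $i$, a formula $\gamma$ at position $j$, the formula $A'$ at position $h$, and $\top$ elsewhere, where
$$\alpha\sim A,\qquad \mathcal L_\gamma=V\cup W,\qquad A\gamma\Rightarrow\bot .$$

**Lemma 1.** *There are two calls $c,d$ of $P$ and a fixed combination $U$ of their answers, either $I_c\wedge I_d$ or $I_c\wedge\neg I_d$, such that for every semantic family $\mathcal F$:*

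1. *on every probe, $U$ is a consequence of $A$ over $V$;*
2. *up to equivalence, $U$ is the same on all probes;*
3. *if $\mathcal F$ satisfies $P$ on a probe, then $U\gamma\Rightarrow\bot$ for that probe.*

*Proof.* A call whose cut contains none of $i,j,h$ returns a valid formula. A call whose cut contains all three returns an inconsistent one. Also, $\gamma$ implies any interpolant for the cut $\{j\}$.

Take the implication of $P$ with index $j$, or the only implication in the case of SA and GSA. By these observations it yields one of
$$Itp_c(\alpha\mid\gamma A')\wedge\gamma\ \Rightarrow\ Itp_d(\alpha\gamma\mid A'),$$
$$Itp_c(\alpha\mid\gamma A')\wedge\gamma\wedge Itp_d(A'\mid\alpha\gamma)\ \Rightarrow\ \bot .$$
The first form arises for PI, STI, GSA, and for TI when $h$ is the parent of $j$. There we put $U=I_c\wedge\neg I_d$. The second arises for SA, and for TI when $h$ is a child of $j$. There we put $U=I_c\wedge I_d$. This gives claim 3.

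In each displayed query the common atoms are exactly $V$, so $U$ is over $V$. Its first conjunct follows from $A$. Its second follows from $A'$, and hence from $A$ by a renaming that fixes $V$. This gives claim 1.

The same renaming fixes $\gamma$, so both $A\gamma$ and $A'\gamma$ are inconsistent. Therefore
$$\alpha\sim A,\qquad \gamma A'\sim\bot_{\mathcal L_{A'}\cup W},\qquad \alpha\gamma\sim\bot_{\mathcal L_A\cup W}.$$
The right-hand sides do not depend on the probe. Since $\mathcal F$ is semantic, claim 2 follows. ∎

**Collectives of Families.** For the positive direction we use the standard step of iterated interpolation (cf. [13]).

**Lemma 2.** *If $H$ is an interpolant of $(A_1A_2\mid B)$, there are interpolants $H_1$ of $(A_1\mid A_2B)$ and $H_2$ of $(A_2\mid A_1B)$ with $H_1H_2\Rightarrow H$.*

*Proof.* Let $H_1$ interpolate $(A_1\mid A_2\wedge\neg H)$, and let $H_2$ interpolate $(A_2\mid H_1\wedge\neg H)$. Then $H_1H_2\Rightarrow H$. So $H_1A_2$ and $A_1H_2$ both imply $H$ and contradict $B$. The conditions on atoms hold because $\mathcal L_H\subseteq\mathcal L_B$ and $\mathcal L_{H_1}\subseteq\mathcal L_{A_1}$. ∎

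**Theorem 1.** *Let $P$ be a collective on at least three parts. The following are equivalent: (a) the logic has uniform interpolation; (b) some semantic system has every collective; (c) some semantic family has $P$.*

*Proof.* $(a\to b)$ Answer $(A\mid B)$ with a uniform interpolant of $A$ for $\mathcal L_A\cap\mathcal L_B$. It implies every interpolant of the query, so it is an interpolant itself. The system is semantic, and Lemma 2 gives (1).

$(b\to c)$ Take the constant family.

$(c\to a)$ Given $A$ and $V$, take $W=\emptyset$ and the formula $U$ of Lemma 1. For any consequence $D$ of $A$ over $V$, the probe with $\alpha=A$ and $\gamma=\neg D\wedge\top_V$ shows that $U\Rightarrow D$. Thus $U$ is a uniform interpolant. ∎

For a single semantic system with PI, the uniform interpolant is explicitly
$$Itp(A\mid\bot_{\mathcal L_{A'}})\ \wedge\ \neg\, Itp(\bot_{\mathcal L_A}\mid A').$$

The theorem also constrains families that are not semantic. Suppose a family keeps $P$ however the arguments of its calls are rewritten within their $\sim$-classes. Choosing a representative of each class turns it into a semantic family with $P$, so the logic has uniform interpolation.

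**Corollary 1.** *In first-order logic, S4 and UFLIA, no semantic family has any collective on three or more parts.*

*Proof.* Uniform interpolation fails in first-order logic [14, Theorem 2.18] and in S4 [7].

For UFLIA we recall the example of [2]. Let $A$ be $0<y\wedge y<x\wedge f(y)=0$, and let $V=\{x,f\}$. Suppose that $U$ is a uniform interpolant with fewer than $j$ occurrences of $f$. It implies $x\ne j+1\vee\bigvee_{v=1}^j f(v)=0$, so it is false when $x=j+1$ and $f$ is constantly $1$. This evaluation does not read $f(v)$ for some $v\in[j]$. Setting $f(v)=0$ and $y=v$ makes $A$ true and leaves $U$ false, a contradiction. ∎

The threshold of three parts is exact. The theorem also survives the exclusion of queries with an inconsistent side. Both facts are proved in the appendix.

**Proposition 1.** *Some semantic system has all collectives on at most two parts.*

**Proposition 2.** *Suppose that the logic has propositional atoms, and that substituting $\top$ or $\bot$ for them preserves entailment. If a semantic family satisfies a collective $P$ on all instances whose proper subtuples are consistent, then some semantic family has $P$.*

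**Collectives with Advice.** No finite set of instances exhibits the obstruction in Corollary 1, as the next lemma shows. Its proof is also in the appendix.

**Lemma 3.** *For every finite set of instances, some semantic system satisfies all collectives on all of them.*

**Theorem 2.** *Let $P$ be a collective on at least three parts.*

1. *A scheme for $P$ with advice of bounded length exists if and only if the logic has uniform interpolation.*
2. *Let $k$ map instances to natural numbers, taking each value finitely often. Then $P$ has a scheme with $k(\Phi)$ bits of advice on $\Phi$.*

*Proof.* (1) With uniform interpolation no advice is needed. Conversely, fix $A$ and $V$, and enumerate the consequences of $A$ over $V$ as $D_1,D_2,\dots$. Consider the probes with $\alpha=A$ and $\gamma=\neg(D_1\cdots D_j)\wedge\top_V$, for $j\ge1$. One advice string serves infinitely many $j$. The formula $U$ of its family then implies every $D_j$, by Lemma 1.

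(2) Give $\Phi$ the advice $0^{k(\Phi)}$, and apply Lemma 3 to the finitely many instances that receive each string. ∎

A shared random seed does not help either. Suppose a random semantic family satisfies $P$ on each instance with probability at least $\delta>0$. Then with probability at least $\delta$ it succeeds on infinitely many of the probes above, and again $A$ has a uniform interpolant.

## 4 Collectives of Small Interpolants

We now bound the size of the answers. A counting lemma shows that short advice forces a single $U$ to imply many consequences of $A$. We apply it first to propositional logic and then to LRA. Throughout, $P$ is a fixed collective on at least three parts, and logarithms are binary.

Fix $A,V,W$, an integer $m\ge1$, and a finite set $\mathcal D$ of formulae over $V$. A probe *tests* a tuple $t\in\mathcal D^m$ if every formula over $V$ that contradicts its $\gamma$ implies all entries of $t$.

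**Lemma 4.** *Suppose each $t\in\mathcal D^m$ is tested by a probe $\Phi_t$. Let a scheme use at most $k$ bits on these probes, and let $U_t$ be the formula of Lemma 1 formed from its answers on $\Phi_t$. Then for every nonempty $\mathcal E\subseteq\mathcal D$, some $U_t$ implies at least $2^{-(k+1)/m}|\mathcal E|$ members of $\mathcal E$.*

*Proof.* There are fewer than $2^{k+1}$ advice strings, so one of them serves at least $2^{-(k+1)}|\mathcal E|^m$ tuples of $\mathcal E^m$. By Lemma 1, the formulae $U_t$ of these tuples are all equivalent, and they imply every entry of every one of these tuples. If they imply exactly $e$ members of $\mathcal E$, then $e^m\ge2^{-(k+1)}|\mathcal E|^m$. ∎

**Propositional Logic.** Here the parts of an instance are CNFs and interpolants are represented as circuits. Let $|\Phi|$ count clauses and literal occurrences. Let $N=N(\Phi)$ be $|\Phi|$ plus the number of steps in a shortest resolution refutation of $\Phi$. The *size* of a scheme on $\Phi$ is that of its largest answer.

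**Theorem 3.** *For schemes for $P$ on CNF instances:*

1. *There is a scheme with $O(N\log N)$ bits of advice and size $O(N)$.*
2. *If there is a scheme with $o(N\log N)$ bits and size polynomial in $N$, then every NP language has circuits of size $2^{o(\ell)}$ on inputs of length $\ell$.*
3. *For any fixed $0<\varepsilon<1$, a scheme with $O(N^{1-\varepsilon})$ bits and size polynomial in $N$ exists if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. In that case no advice is needed.*

*Proof.* **Upper bounds.** McMillan's system [9] attaches a subclause or a constant to each leaf of a refutation and one gate to each step. Its interpolants from a shortest refutation thus have size $O(N)$. Those obtained from one refutation satisfy (1), by [8, Theorem 9].

Let the advice encode $\Phi$ and a shortest refutation, naming each atom by its rank in $\mathcal L_\Phi$ under a fixed order. This takes $O(N\log N)$ bits. A call on $(A\mid B)$ recovers the names from $\mathcal L_A\cup\mathcal L_B$ and proposes McMillan's interpolant for its cut. It follows $Itp_0$ if decoding fails. This proves claim 1.

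If $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size circuits decide whether a partial assignment extends to a model of a given CNF. Fixing the CNF gives polynomial-size uniform interpolants. The system in Theorem 1 then proves the "if" direction of claim 3, without advice.

**Hard instances.** Let $Q\in\mathrm{NP}$ and $\ell\ge2$. Split each $u\in\{0,1\}^\ell$ into $w=\lceil \ell/\lceil\log\ell\rceil\rceil$ blocks $u_1,\dots,u_w$ of at most $\lceil\log\ell\rceil$ bits. Let $V$ contain an atom $x_{i,v}$ for each block $i$ and each possible value $v$ of that block. The *code* of $u$ is the assignment to $V$ that makes exactly the atoms $x_{i,u_i}$ true.

By the Cook–Levin construction there is a CNF $A$, of size polynomial in $\ell$ and with $V\subseteq\mathcal L_A$, whose models restricted to $V$ are exactly the codes of the words in $Q\cap\{0,1\}^\ell$. Put
$$D_u=\bigvee_{i=1}^w\neg x_{i,u_i},\qquad \mathcal D=\{D_u: u\in\{0,1\}^\ell\setminus Q\}.$$
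The only code that falsifies $D_u$ is that of $u$. So $A$ implies every member of $\mathcal D$.

Take $m\ge|A|$ and $W=\{z_1,\dots,z_m\}$. For $t=(D_{u^1},\dots,D_{u^m})\in\mathcal D^m$, define $\Phi_t$ by
$$\alpha=A\wedge\bigwedge_{j=1}^m D_{u^j},\qquad
\gamma=\Big(\bigvee_{j=1}^m z_j\Big)\wedge\bigwedge_{j=1}^m\bigwedge_{i=1}^w\big(\neg z_j\vee x_{i,u^j_i}\big)\wedge\Big(\bigvee_{x\in V}x\Big).$$
The last clause is redundant and ensures $\mathcal L_\gamma=V\cup W$. We have $\alpha\sim A$. An assignment to $V$ extends to a model of $\gamma$ exactly when it falsifies some $D_{u^j}$. Hence $\Phi_t$ is a probe that tests $t$.

Resolving $D_{u^j}$ with $w$ binary clauses derives $\neg z_j$, and $m$ more steps derive the empty clause. Counting these $m(w+1)$ steps and the clauses above gives $N(\Phi_t)=O(mw)$.

**A circuit for $Q$.** Let $m$ be polynomial in $\ell$. Suppose that a scheme of polynomial size uses at most $k$ bits on the probes $\Phi_t$, and put $\rho=2^{-(k+1)/m}$. Each $U_t$ has size polynomial in $\ell$.

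Apply Lemma 4 repeatedly to the set of clauses of $\mathcal D$ that are not yet implied by a chosen $U_t$. No clause remains after $\lceil\ell/\rho\rceil$ rounds, since $2^\ell(1-\rho)^{\ell/\rho}<1$.

The conjunction of the chosen formulae follows from $A$ and implies all of $\mathcal D$. It therefore accepts the code of $u$ exactly when $u\in Q$. Adding a circuit that computes the code, we decide $Q$ on length $\ell$ in size
$$2^{(k+1)/m}\cdot\ell^{O(1)}.\tag{2}$$

For claim 2, take $m=|A|$. Then $\log(mw)=O(\log\ell)$ and $w\log\ell=O(\ell)$. So $k=o(m\ell)$, and (2) is $2^{o(\ell)}$.

For claim 3, take $m=|A|+\lceil w^{1/\varepsilon}\rceil$. Then $w\le m^\varepsilon$, so $k=O((mw)^{1-\varepsilon})=O(m)$, and (2) is polynomial. ∎

**Linear Real Arithmetic.** Formulae are now arbitrary Boolean combinations of linear equations and inequalities, without conditional terms. We count only the distinct constraints in an interpolant, so its Boolean structure is free.

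**Theorem 4.** *For all $r,m\ge1$ there is a set of $2^{mr}$ LRA instances, each with at most $4r+m+2$ constraints and coefficients in $\{-1,0,1\}$, on which the following hold.*

1. *Every scheme for $P$ with at most $k$ bits of advice and at most $s\ge1$ constraints per answer satisfies*
$$k\ \ge\ m\,(r-\log s-1)-1 .$$
2. *For each integer $0\le b\le r$, there is a scheme for $P$ with $m(r-b)$ bits and at most $m2^b$ constraints per answer.*

*Proof.* Let $V=\{x_1,\dots,x_r\}$ and $W=\emptyset$. Take the usual lifted description of the cross-polytope,
$$A=\Big(\sum_{i=1}^r y_i\le1\Big)\wedge\bigwedge_{i=1}^r(-y_i\le x_i\wedge x_i\le y_i).$$
It implies $D_\sigma=(\sigma\cdot x\le1)$ for every $\sigma\in\{-1,1\}^r$. Let $\mathcal D$ consist of these $2^r$ constraints. The tuple $t=(D_{\sigma^1},\dots,D_{\sigma^m})$ is tested by the probe with $\alpha=A$ and $\gamma=\bigvee_j\neg D_{\sigma^j}$. These probes are our instances.

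(1) Suppose that $U$ is over $V$ and $A\Rightarrow U\Rightarrow D_\sigma$. We claim that some constraint of $U$ has the boundary hyperplane $\sigma\cdot x=1$.

Indeed, $U$ holds on the nonempty, relatively open part of this hyperplane where all $\sigma_ix_i>0$. If the claim failed, some point of this part would lie on none of the finitely many boundary hyperplanes of $U$. Then $U$ would hold in a neighborhood of that point, contradicting $U\Rightarrow D_\sigma$.

Different $\sigma$ give different hyperplanes. Each $U_t$ has at most $2s$ constraints, so it implies at most $2s$ members of $\mathcal D$. Lemma 4 gives $2s\ge2^{r-(k+1)/m}$, which is the stated bound.

(2) Let the advice list the first $r-b$ signs of each $\sigma^j$. Let $G$ be the conjunction of all $D_\sigma$ for which $\sigma$ has a listed prefix. Then $G$ has at most $m2^b$ constraints, $A\Rightarrow G$, and $\gamma\Rightarrow\neg G$.

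A call proposes $\top$ if its cut contains neither the position of $A$ nor that of $\gamma$. It proposes $G$ if the cut contains only the former, $\neg G$ if only the latter, and $\bot$ if both. These formulae are interpolants for their cuts and satisfy (1). ∎

For $m=r$, an instance is specified by $r^2$ bits and has a solution with at most $r$ constraints per interpolant. Every scheme with polynomially many constraints per answer needs $r^2-O(r\log r)$ bits of advice.

## 5 Conclusions

Calls that see only the meaning and vocabulary of their arguments can guarantee a collective on three or more parts exactly when uniform interpolants exist. The condition is the same for all five collectives, and for families as for single systems. Arbitrarily slowly growing advice removes this obstruction when size is unrestricted. For polynomial-size propositional interpolants, sharing the instance and its refutation is optimal in order of magnitude, unless NP has circuits of size $2^{o(\ell)}$.

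The lower bounds use invariance under all equivalences that preserve the vocabulary. It remains open what is lost when a system must tolerate only a fixed set of simplifications, such as unit propagation.

## A Other Proofs

**Proposition 1.** *Some semantic system has all collectives on at most two parts.*

*Proof.* Put $Itp(A\mid B)=Itp_0(A\mid B)\wedge\neg Itp_0(B\mid A)$. Both conjuncts are interpolants of $(A\mid B)$, so this is a semantic interpolation system. For $n\le2$, the only nontrivial case of (1) is $Itp(A\mid B)\wedge Itp(B\mid A)\Rightarrow\bot$, which holds by construction. ∎

**Proposition 2.** *Suppose that the logic has propositional atoms, and that substituting $\top$ or $\bot$ for them preserves entailment. If a semantic family satisfies a collective $P$ on all instances whose proper subtuples are consistent, then some semantic family has $P$.*

*Proof.* By Proposition 1, we may assume $n\ge3$. Given a query $(A\mid B)$, let $p,q_1,\dots,q_{n-1}$ be the first $n$ propositional atoms outside $\mathcal L_A\cup\mathcal L_B$. Put $\chi_i=q_i$ for $i<n$, and $\chi_n=\neg(q_1\cdots q_{n-1})$. For nonempty $X\subseteq[n]$ define
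$$g_X(\psi)=(p\wedge\psi)\vee(\neg p\wedge\chi_X).$$

For a call $c$ with cut $X\notin\{\emptyset,[n]\}$, obtain $Itp^*_c(A\mid B)$ from
$$Itp_c\big(g_X(A)\mid g_{[n]\setminus X}(B)\big)$$
by substituting $\top$ for $p$ and all $q_i$. The substitution turns the two arguments into formulae equivalent to $A$ and $B$, and it removes the fresh atoms. So $Itp^*_c$ is an interpolation system, and it is semantic. Use $Itp_0$ for the two trivial cuts.

On an instance $\Phi$, all calls choose the same fresh atoms. Put $\phi^*_i=g_{\{i\}}(\phi_i)$. Then $\phi^*_X\sim g_X(\phi_X)$ for nonempty $X$. Hence $\Phi^*$ is inconsistent. Each proper subtuple is consistent, as one sees by substituting $\bot$ for $p$ and suitable constants for the $q_i$.

The given family therefore satisfies $P$ on $\Phi^*$. Substituting $\top$ for the fresh atoms in these implications shows that the new family satisfies $P$ on $\Phi$. ∎

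**Lemma 3.** *For every finite set of instances, some semantic system satisfies all collectives on all of them.*

*Proof.* Identify queries that agree up to $\sim$. Condition (1) for the given instances is a finite set of requirements
$$Itp(A_1\mid A_2B)\wedge Itp(A_2\mid A_1B)\Rightarrow Itp(A_1A_2\mid B).$$
Call the two queries on the left the *premises*, and the query on the right the *conclusion*.

Define $(A\mid B)\le(C\mid D)$ to mean
$$C\Rightarrow A,\qquad \mathcal L_A\subseteq\mathcal L_C,\qquad B\Rightarrow D,\qquad \mathcal L_D\subseteq\mathcal L_B .$$
This is a partial order on the identified queries, and each premise lies below or equals its conclusion. A requirement with a premise equal to its conclusion holds for every semantic system, so discard it.

Process the queries in the remaining requirements so that each comes after all those strictly above it. On reaching a query $q$, define its answer $H$ as the conjunction of $Itp_0(q)$ and all interpolants previously assigned to $q$. A conjunction of interpolants of $q$ is again one. Then, for each requirement with conclusion $q$, apply Lemma 2 to $H$ and assign $H_1,H_2$ to the respective premises.

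These premises lie strictly below $q$. They are thus processed later, and their answers imply $H_1$ and $H_2$. So every requirement holds. Answering all other queries by $Itp_0$ completes the semantic system. ∎
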